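\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Positive Bessmertny{\u\i} Realizations, Field Extension Problems, and the Effective Tensors of Periodic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive Bessmertny{\u\i} realization expresses a rational matrix function as a Schur complement of a pencil $z_1A_1+\cdots+z_nA_n$ with positive semidefinite coefficients. We prove that such realizations always descend from $\RR$ to the coefficient field of the function if and only if $n\le 3$. For $n\le3$, descent to $\QQ$ multiplies the size by at most four. For all $n$ and $k$, we then show that the $k\times k$ functions with a positive realization over $\QQ$ are exactly the effective conductivity tensors of $\ZZ^k$-periodic networks, on arbitrary graphs, whose edges have conductances among $z_1,\ldots,z_n$. No transformers or limits are needed, and membership in this class is decidable. For $n\le 3$ the class consists of all symmetric positive real matrices that are homogeneous of degree one and have rational coefficients. For $n\ge4$ there is a further arithmetic obstruction. The same method shows that the fourth power of every hyperbolic ternary form over $\QQ$ is, up to a constant, the determinant of a definite symmetric pencil over $\QQ$.
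\end{abstract}

{\small\textit{MSC2020:} Primary 15A54; Secondary 15A22, 11E25, 11E12, 14P99, 41A15, 93B15, 94C05}

\section{Introduction}
Throughout, $\FF$ is a subfield of $\RR$ and $z=(z_1,\ldots,z_n)$ is a tuple of indeterminates. We write $\Pi$ for the open right half-plane and put $e=(1,\ldots,1)$. The notations $M\succeq0$ and $M\succ0$ mean that $M$ is positive semidefinite and positive definite, respectively. For matrices over $\FF$ they refer to the given inclusion $\FF\subseteq\RR$ only.

\begin{definition}\label{def:PBR}
A \textbf{positive pencil} over $\FF$ is a matrix $A(z)=z_1A_1+\cdots+z_nA_n$ with $A_i=A_i^T\in\FF^{m\times m}$ and $A_i\succeq0$ for all $i$. A matrix $F(z)\in\RR(z)^{k\times k}$ has a \textbf{positive Bessmertny{\u\i} realization {\upshape(}PBR{\upshape)}} of size $m$ over $\FF$ if, for such a pencil in $2\times2$ block form with $\det A_{22}(z)\not\equiv0$,
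\[
F(z)=A(z)/A_{22}(z)=A_{11}(z)-A_{12}(z)A_{22}(z)^{-1}A_{21}(z).
\]
We allow $m=k$, in which case $F=A$.
\end{definition}

\begin{definition}\label{def:PR}
A symmetric matrix $F(z)\in\RR(z)^{k\times k}$ is \textbf{positive real} if the least common denominator of its entries has no zero in $\Pi^n$ and $F(z)+F(z)^*\succeq0$ on $\Pi^n$. We denote by $\PP_n^k(\FF)$ the set of positive real matrices in $\FF(z)^{k\times k}$ that are homogeneous of degree one.
\end{definition}

Every function with a PBR over $\FF$ lies in $\PP_n^k(\FF)$. Bessmertny{\u\i} introduced these realizations, over $\RR$, to describe passive networks made of $n$ kinds of elements and ideal transformers \cite{Bes02,BK14}. Schur complements of positive operators also give the effective tensors of composites and networks \cite{Mil02,BSVW23}.

Without the sign condition on the $A_i$, the realizable functions have been determined over every field \cite{EOW26}. The following consequence is part of \cite[Theorem 3]{SW26}.

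\begin{theorem}[Sinha Babu--Welters (2026)]\label{thm:SW}
Let $\mathbb K\subseteq\mathbb L$ be arbitrary fields. If $F(z)\in\mathbb K(z)^{k\times k}$ is a Schur complement of a homogeneous symmetric linear pencil over $\mathbb L$, then it is a Schur complement of such a pencil over $\mathbb K$.
\end{theorem}

All the difficulty in Theorem \ref{thm:SW} lies in characteristic $2$. Our first goal is to answer the same question for the positive realizations that motivated the subject. Galois conjugation does not preserve positivity, so the problem is now nontrivial in characteristic $0$. Its answer depends on the number of variables.

\begin{theorem}\label{thm:descent}
The following statements hold:
\begin{itemize}
\item[$($a$)$] If $n\le3$, then every $F(z)\in\PP_n^k(\FF)$ has a PBR over $\FF$. If, in addition, $\FF=\QQ$ and $F(z)$ has a PBR of size $m$ over $\RR$, then it has one of size at most $4m$ over $\QQ$.
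\item[$($b$)$] For every $n\ge4$ there is a scalar function $F(z)\in\QQ(z)$ that has a PBR over $\RR$ but no PBR, of any size, over $\QQ$.
\end{itemize}
\end{theorem}

Our second goal is to show that realizability over $\QQ$ has a physical meaning. It is exactly the condition under which a periodic network of resistors alone produces the function.

\begin{definition}\label{def:network}
A \textbf{$k$-periodic network} with $n$ phases is a finite directed multigraph $\Gamma$, loops allowed, in which each edge $\epsilon$, running from $\epsilon^-$ to $\epsilon^+$, carries a phase $i(\epsilon)\in\{1,\ldots,n\}$, a weight $w_\epsilon>0$, and a period $\tau_\epsilon\in\ZZ^k$. It is \textbf{unweighted} if all $w_\epsilon=1$. Its \textbf{effective tensor} is the symmetric $k\times k$ matrix $F(z)$ defined for $z\in(0,\infty)^n$ and $\xi\in\RR^k$ by
\begin{equation}\label{eq:energy}
\xi^TF(z)\xi=\min_u\sum_\epsilon w_\epsilon z_{i(\epsilon)}\bigl(u(\epsilon^+)-u(\epsilon^-)+\tau_\epsilon\cdot\xi\bigr)^2,
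\end{equation}
where $u$ ranges over the real functions on the vertices.
\end{definition}

Here $\Gamma$ is one period cell of an infinite network, in which a resistor of conductance $w_\epsilon z_{i(\epsilon)}$ joins $(\epsilon^-,\gamma)$ to $(\epsilon^+,\gamma+\tau_\epsilon)$ for each $\gamma\in\ZZ^k$. The quantity \eqref{eq:energy} is the power dissipated per cell under the average field $\xi$. The graph is not required to be planar or to lie in a Cartesian lattice.

\begin{theorem}\label{thm:network}
Let $n,k\ge1$ and $F(z)\in\RR(z)^{k\times k}$. Then:
\begin{itemize}
\item[$($a$)$] $F(z)$ is the effective tensor of an unweighted $k$-periodic network if and only if it has a PBR over $\QQ$.
\item[$($b$)$] $F(z)$ is the effective tensor of a $k$-periodic network with weights in $\FF$ if and only if it has a PBR over $\FF$ in which every $\ker A_i$ is spanned by rational vectors.
\item[$($c$)$] There is an algorithm which, given $F(z)\in\QQ(z)^{k\times k}$, decides whether the conditions in $($a$)$ hold.
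\end{itemize}
\end{theorem}

When $\det F\not\equiv0$, the infinite network may be taken connected (see the appendix). Combining the two theorems gives an intrinsic description of the three-phase effective tensors.

\begin{corollary}\label{cor:three}
For $n\le3$ and every $k$, the effective tensors of unweighted $k$-periodic networks are exactly the elements of $\PP_n^k(\QQ)$. For $n\ge4$, some element of $\PP_n^1(\QQ)$ is the effective tensor of a periodic network with real weights, but of none with rational weights.
\end{corollary}

The method has two further applications. A real form $h$ is \emph{hyperbolic} with respect to $\omega$ if $h(\omega)\ne0$ and $s\mapsto h(s\omega+y)$ has only real roots for every real $y$. By the Helton--Vinnikov theorem \cite{HV07}, a hyperbolic ternary form is, up to a constant, the determinant of a real symmetric pencil that is positive definite at $\omega$. Over $\QQ$ this fails already for conics (see the appendix), but a fixed power repairs it.

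\begin{theorem}\label{thm:det}
Let $h\in\FF[z_1,z_2,z_3]$ be a nonconstant form that is hyperbolic with respect to $\omega\in\FF^3$. Then there are $r\ge1$, $c\in\FF\setminus\{0\}$, and a symmetric pencil $A(z)=z_1A_1+z_2A_2+z_3A_3$ over $\FF$ such that
\[
A(\omega)\succ0,\qquad \det A(z)=c\,h(z)^r.
\]
If $\FF=\QQ$, one can take $r=4$.
\end{theorem}

The last application concerns finite graphs. For a connected multigraph $\Gamma$ whose edges have phases, the \emph{spanning tree polynomial} is the sum of $\prod_{\epsilon\in\mathcal T}z_{i(\epsilon)}$ over all spanning trees $\mathcal T$. It has no zero in $\Pi^n$ (see \cite{COSW04}). In three variables nothing else restricts its factors, much as every totally real algebraic integer is an eigenvalue of a graph \cite{Est92}.

\begin{corollary}\label{cor:trees}
A nonzero form $h\in\QQ[z_1,z_2,z_3]$ divides the spanning tree polynomial of some finite connected multigraph with three phases if and only if $h$ has no zero in $\Pi^3$.
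\end{corollary}

Let us compare these statements with earlier work. For $\FF=\RR$, the case $n\le2$ of Theorem \ref{thm:descent}(a) is due to Bessmertny{\u\i} (see \cite{BK14}), and the case $n=3$ is a symmetric, homogeneous relative of the two-variable synthesis theorems of Koga \cite{Kog66} and Kummert \cite{Kum89}. We claim no novelty for $\FF=\RR$. Those syntheses use spectral factorization, which in general leaves the coefficient field. We work instead with lattices in quadratic spaces, following Hanselka \cite{Han17} and Hanselka--Kummer \cite{HK24}; see also \cite{BEG94}. What is added here is the treatment of the nonreal places over an arbitrary $\FF$. Kummer, Naldi, and Plaumann \cite{KNP19} obtained rational pencils for smooth hyperbolic curves over $\QQ$, allowing an extra factor in the determinant. Theorem \ref{thm:det} needs neither smoothness nor an extra factor. Theorem \ref{thm:descent}(b) rests on Scheiderer's sums of squares \cite{Sch16}.

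For $n=2$ and $k=1$, Corollary \ref{cor:three} follows from the Foster--Cauer synthesis by series-parallel networks; see \cite[Corollary 2.7]{PS11}. That method does not extend to three phases \cite[Example 2.8]{PS11}. Prasolov and Skopenkov asked whether rational coefficients, homogeneity, and positive reality suffice for $n\ge3$ in the setting of planar two-terminal networks \cite[Problem 1.4]{PS11}. Corollary \ref{cor:three} answers the matrix analogue for periodic networks. It makes no assertion about planar or two-terminal ones.

We proceed in the following order. Sec.~\ref{sec:schur} collects facts on Schur complements, and Sec.~\ref{sec:forms} contains the lattice construction. Theorems \ref{thm:descent}(a) and \ref{thm:det} are proved in Sec.~\ref{sec:three}, and Theorem \ref{thm:descent}(b) in Sec.~\ref{sec:four}. A lemma on box splines in Sec.~\ref{sec:box} leads to Theorem \ref{thm:network} and both corollaries in Sec.~\ref{sec:networks}. The appendix supplies the finite criterion used for decidability, along with two supplementary remarks.

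\section{Schur Complements of Positive Pencils}\label{sec:schur}
The facts in this section are standard, but we need to keep track of the field. For a realization $F=A/A_{22}$, put
\begin{equation}\label{eq:X}
X(z)=\begin{bmatrix}I\\-A_{22}(z)^{-1}A_{21}(z)\end{bmatrix},\qquad\text{so that}\qquad A(z)X(z)=\begin{bmatrix}F(z)\\0\end{bmatrix}.
\end{equation}

\begin{lemma}\label{lem:schur}
Let $A(z)$ be a positive pencil of size $m$ over $\FF$.
\begin{itemize}
\item[(i)] If $F=A/A_{22}$, then $F\in\PP_n^k(\FF)$. For $z\in(0,\infty)^n$ we have $A_{22}(z)\succ0$ and
\[
\xi^TF(z)\xi=\min_x\begin{bmatrix}\xi\\x\end{bmatrix}^TA(z)\begin{bmatrix}\xi\\x\end{bmatrix}.
\]
\item[(ii)] If $F=A/A_{22}$ and $F(e)\succ0$, then $A(e)\succ0$ and $F^{-1}=[A^{-1}]_{11}$.
\item[(iii)] If $A(e)\succ0$ and $C\in\FF^{m\times k}$ has rank $k$, then $(C^TA^{-1}C)^{-1}$ has a PBR of size $m$ over $\FF$.
\end{itemize}
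\end{lemma}
\begin{proof}
(i): A null vector of $A_{22}(e)$ would be a null vector of every coefficient of $A_{22}$. Hence $A_{22}(e)\succ0$, and $\re A_{22}(z)\succ0$ on $\Pi^n$. Thus $A_{22}$ is invertible there, and $F=X^*AX$ gives $F+F^*\succeq0$. Completing the square gives the minimum formula.

(ii): Both claims follow from block Gaussian elimination.

(iii): After a congruence over $\FF$ we may assume $C^T=[I\ 0]$. Then $C^TA^{-1}C=[A^{-1}]_{11}=(A/A_{22})^{-1}$.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $0\ne F\in\PP_n^k(\FF)$. Then $F=U^TF_0U$, where $U$ is a constant matrix over $\FF$ and $F_0$ is a principal submatrix of $F$ such that $F_0(e)\succ0$ and $F_0^{-1}$ is positive real.
\end{lemma}
\begin{proof}
For real $\xi$, the function $\re\xi^TF(z)\xi$ is harmonic and nonnegative on $\Pi^n$. It is therefore either positive everywhere or identically zero. If $F(e)\xi=0$, it is zero. Since $F(z)\succeq0$ on $(0,\infty)^n$, this forces $F(z)\xi\equiv0$.

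Choose a coordinate subspace of $\FF^k$ complementary to $\ker F(e)$. Let $U$ be the projection onto it along $\ker F(e)$, and let $F_0$ be the corresponding principal submatrix. Then $F=U^TF_0U$ and $F_0(e)\succ0$. By the first paragraph, $F_0+F_0^*=2\re F_0\succ0$ on $\Pi^n$. So $F_0$ is invertible at each point of $\Pi^n$, and its inverse has positive definite Hermitian part.
\end{proof}

We will also expand inverses at infinity. Let $A=sH-B(y)$, where $H\succ0$ is real and $B(y)$ is a real symmetric matrix of linear forms in variables $y$. Put $T(y)=H^{-1}B(y)$ and $C_0=H^{-1}C$. Since $HT=T^TH$, the geometric series gives
\begin{equation}\label{eq:moments}
C^TA^{-1}C=\sum_{j\ge0}\frac{M_j(y)}{s^{j+1}},\qquad M_{a+b}=(T^aC_0)^TH(T^bC_0).
\end{equation}

\section{Quadratic Forms over $\FF(t)$}\label{sec:forms}
Our reference for quadratic forms is \cite{Lam05}. A \emph{positive diagonal form} is a form $D=\langle1,d_2,\ldots,d_r\rangle$ on $\FF^r$ with all $d_j>0$. Its first basis vector is denoted by $u_1$.

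\begin{lemma}\label{lem:pfister}
Let $E_1,\ldots,E_l$ be finite extensions of $\FF$, none of which has an $\FF$-embedding into $\RR$. Then there is a positive diagonal form $D$ of even dimension $r$ which has a totally isotropic subspace of dimension $r/2$ over each $E_j$. If $\FF=\QQ$, one can take $r=4$.
\end{lemma}
\begin{proof}
The ordering of $\FF$ does not extend to $E_j$. Otherwise $E_j$ would embed into the real closure of $\FF$, which is a subfield of $\RR$. By the Artin--Schreier extension criterion \cite[Chap.~VIII]{Lam05}, we can write $-1=\sum_a d_{ja}x_{ja}^2$ with $0<d_{ja}\in\FF$ and $x_{ja}\in E_j$. The Pfister form
\[
D=\langle1,1\rangle\otimes\bigotimes_{j,a}\langle1,d_{ja}\rangle
\]
is then isotropic over every $E_j$. An isotropic Pfister form is hyperbolic \cite[Chap.~X]{Lam05}, which proves the first claim.

Let $\FF=\QQ$. Choose a finite Galois extension of $\QQ$ in $\CC$ containing all conjugates of all $E_j$. Complex conjugation permutes the embeddings of each $E_j$ in cycles of length two. By Chebotarev's theorem, it is a Frobenius element at some unramified prime $p$. Thus every completion of $E_j$ above $p$ or $\infty$ has local degree two. The quaternion algebra over $\QQ$ ramified exactly at $p$ and $\infty$ therefore splits over every completion of $E_j$, and hence over $E_j$ \cite[Sec.~14.6]{Voi21}. Its norm form has the required properties.
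\end{proof}

A \emph{place} $v$ of $\FF(t)$ is either a monic irreducible polynomial $\pi\in\FF[t]$, or $\infty$ with $\pi=1/t$. Its valuation ring is $\OO_v$. We call $v$ \emph{real} if $v=\infty$ or $\pi$ has a root in $\RR$. A nonzero rational function that is nonnegative on $\RR$, away from its poles, has even order at each real place.

A \emph{definite space} is a finite-dimensional $\FF(t)$-vector space $V$ with a symmetric bilinear form such that $\langle x,x\rangle$ is a nonzero, nonnegative function for each $x\ne0$. If $D$ is a positive diagonal form, then $V\otimes D$ is again definite.

An $\OO_v$-\emph{lattice} is a finitely generated $\OO_v$-submodule $L$ that spans $V$. Its dual is $L^\#=\{x\in V:\langle x,L\rangle\subseteq\OO_v\}$. The lattice is \emph{integral} if $L\subseteq L^\#$ and \emph{unimodular} if $L=L^\#$. A self-adjoint operator that preserves $L$ also preserves $L^\#$.

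\begin{proposition}\label{prop:lattice}
Let $T$ be a self-adjoint operator on a definite space $V$, and let $c_1,\ldots,c_k\in V$ be such that the vectors $T^jc_a$ span $V$. Assume that each $\langle T^jc_a,c_b\rangle$ is a polynomial in $t$ of degree at most $j$. Then there are a positive diagonal form $D$, of dimension $4$ if $\FF=\QQ$, and a basis of $V\otimes D$ in which:
\begin{itemize}
\item[(i)] the Gram matrix $H$ has entries in $\FF$ and $H\succ0$;
\item[(ii)] the matrix of $T\otimes I$ is $tT_1+T_2$, with $T_1,T_2$ over $\FF$;
\item[(iii)] the vectors $c_a\otimes u_1$ have coordinates in $\FF$.
\end{itemize}
\end{proposition}
\begin{proof}
Put $T_v=T$ at the finite places and $T_\infty=T/t$. Let $\Lambda_v$ be the $\OO_v$-span of the vectors $T_v^jc_a$. By hypothesis $\langle\Lambda_v,\Lambda_v\rangle\subseteq\OO_v$. So $\Lambda_v$ lies in the dual of any lattice that it contains, and it is an integral, $T_v$-stable lattice. For the same reason the $\FF[t]$-span $\Lambda$ of the $T^jc_a$ is finitely generated. At finite places $\Lambda_v$ is the localization of $\Lambda$, so it is unimodular for all but finitely many $v$.

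\emph{Step 1: maximal lattices.} Choose $L_v$ maximal among the integral, $T_v$-stable lattices containing $\Lambda_v$. This is possible since they all lie in $\Lambda_v^\#$. We claim that
\begin{equation}\label{eq:elementary}
\pi L_v^\#\subseteq L_v,\qquad\text{and hence}\qquad\langle L_v^\#,L_v^\#\rangle\subseteq\pi^{-1}\OO_v.
\end{equation}
Let $\nu\ge0$ be least with $\pi^\nu L_v^\#\subseteq L_v$, and suppose $\nu\ge2$. The lattice $L_v+\pi^{\nu-1}L_v^\#$ is $T_v$-stable and strictly larger than $L_v$. It is integral, because $\pi^{2\nu-2}\langle L_v^\#,L_v^\#\rangle\subseteq\pi^{\nu-2}\OO_v$. This contradiction proves \eqref{eq:elementary}.

\emph{Step 2: real places.} Let $v$ be real and $0\ne x\in L_v^\#$. The order of $\langle x,x\rangle$ at $v$ is even and at least $-1$, so it is nonnegative. By polarization $L_v^\#$ is integral. Maximality gives $L_v^\#=L_v$.

\emph{Step 3: nonreal places.} The set $S$ of places at which $L_v$ is not unimodular is finite, and by Step 2 it contains no real place. Apply Lemma \ref{lem:pfister} to the residue fields $\kappa_v$, $v\in S$, to obtain $D$ of dimension $r$. For $v\notin S$ put $L_v'=L_v\otimes\OO_v^r$. For $v\in S$, let $J_v\subseteq\OO_v^r$ be the preimage of a totally isotropic subspace $\bar J_v\subseteq\kappa_v^r$ of dimension $r/2$, and put
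\[
N_v=L_v\otimes\OO_v^r,\qquad L_v'=N_v+L_v^\#\otimes J_v .
\]
Since $D(J_v,J_v)\subseteq\pi\OO_v$, \eqref{eq:elementary} shows that $L_v'$ is integral. Moreover,
\[
N_v^\#/N_v=(L_v^\#/L_v)\otimes\kappa_v^r,\qquad L_v'/N_v=(L_v^\#/L_v)\otimes\bar J_v .
\]
Thus, in the chain $N_v\subseteq L_v'\subseteq(L_v')^\#\subseteq N_v^\#$, the first quotient has half of the total length. By duality so does the last, and the middle quotient is zero. At every place, therefore, $L_v'$ is a unimodular lattice in $V\otimes D$ that is stable under $T_v\otimes I$ and contains each $c_a\otimes u_1$.

\emph{Step 4: a global basis.} Almost all $L_v'$ are localizations of $\Lambda\otimes\FF^r$, so the family $(L_v')$ defines a vector bundle on the projective line over $\FF$. By the Birkhoff--Grothendieck theorem, valid over any field \cite{HM82}, this bundle is a direct sum of line bundles. Explicitly, there are vectors $x_1,\ldots,x_m$ forming a basis of $L_v'$ at every finite place, and integers $\alpha_j$, such that the $t^{\alpha_j}x_j$ form a basis of $L_\infty'$.

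The Gram matrix $H=[\langle x_i,x_j\rangle]$ has polynomial entries and nonzero constant determinant. Unimodularity at $\infty$ gives $\sum_j\alpha_j=0$. Each $H_{jj}$ is a nonzero polynomial with $t^{2\alpha_j}H_{jj}\in\OO_\infty$, so $\alpha_j\le0$. Hence all $\alpha_j=0$, and the $x_j$ form a basis of $L_v'$ at every place.

It follows that the entries of $H$ and the coordinates of $c_a\otimes u_1$ have no poles, so they are constant. Definiteness gives $H\succ0$. The matrix of $T\otimes I$ is polynomial with at most a simple pole at $\infty$, which proves (ii).
\end{proof}

\section{Proofs of Theorems \ref{thm:descent}(a) and \ref{thm:det}}\label{sec:three}
Both theorems follow from one statement, in the coordinates $s$ and $y=(y_1,y_2)$.

\begin{proposition}\label{prop:resolvent}
Let $h\in\FF[s,y]$ be a form with $h(1,0,0)=1$. Let $0\ne R\in\FF(s,y)^{k\times k}$ be symmetric and homogeneous of degree $-1$, with $hR$ polynomial. Assume that for each $y\in\RR^2$ there is a finite expansion
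\begin{equation}\label{eq:poles}
R(s,y)=\sum_\lambda\frac{W_\lambda}{s-\lambda},\qquad\lambda\in\RR,\quad W_\lambda\succeq0 .
\end{equation}
Write $R=\sum_{j\ge0}M_j(y)s^{-j-1}$, and let $\delta$ be the rank of $[M_{a+b}(t,1)]_{a,b\ge0}$ over $\FF(t)$. Then $\delta<\infty$ and
\[
R=C^TA^{-1}C,\qquad A=sH-y_1B_1-y_2B_2,
\]
where $C,H,B_1,B_2$ are matrices over $\FF$, the last three are symmetric, and $H\succ0$. The size of $A$ is $r\delta$ for some $r\ge1$, with $r=4$ if $\FF=\QQ$. Every complex zero of $\det A$ is a zero of $h$.
\end{proposition}
\begin{proof}
Since $h$ is monic in $s$, the entries of $M_j$ are forms of degree $j$ over $\FF$. For $x,x'\in\FF(t)[s]^k$, let $\langle x,x'\rangle$ be the coefficient of $s^{-1}$ in the expansion of $x^TR(s,t,1)x'$ at $s=\infty$. Multiplication by $s$ is self-adjoint for this form, and the radical contains $h(s,t,1)\FF(t)[s]^k$. The quotient $V$ by the radical thus has finite dimension, equal to $\delta$. Multiplication by $s$ induces a self-adjoint operator $T$ on $V$ with $h(T,t,1)=0$.

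At real $t$ where $x$ is defined, \eqref{eq:poles} gives
\[
\langle x,x\rangle(t)=\sum_\lambda x(\lambda,t)^TW_\lambda\,x(\lambda,t)\ge0 .
\]
By the Cauchy--Schwarz inequality, $\langle x,x\rangle=0$ only for $x$ in the radical. So $V$ is definite. If $c_1,\ldots,c_k$ are the classes of the standard basis vectors, then $\langle T^jc_a,c_b\rangle$ is the $(a,b)$ entry of $M_j(t,1)$.

Proposition \ref{prop:lattice} now provides $H,T_1,T_2$ of size $r\delta$. Let $C_0$ be the matrix whose columns are the coordinates of the $c_a\otimes u_1$, and put $T(y)=y_1T_1+y_2T_2$. Then $HT_1$ and $HT_2$ are symmetric, and
\[
M_j(y)=C_0^THT(y)^jC_0,\qquad h(T(y),y)=0 .
\]
Indeed, both identities are homogeneous and hold at $y=(t,1)$. Set $A=H(sI-T(y))$ and $C=HC_0$. The first identity and \eqref{eq:moments} give $R=C^TA^{-1}C$. The second shows that every eigenvalue of $T(y)$ is a root of $h(\cdot,y)$.
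\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:descent}(a)]
We may assume $F\ne0$. We may also assume $n=3$, by adding unused variables and setting them equal to $z_1$ at the end. Write $F=U^TF_0U$ as in Lemma \ref{lem:reduce}, with $F_0$ of size $k_0$. Let $R=F_0^{-1}$, and let $h$ be the least common denominator of $R$. It is a form without zeros in $\Pi^3$, and we normalize $h(e)=1$.

Use the coordinates $z=(s-y_1,s-y_2,s)$. If $y$ is real and $\im s>0$, then $-\mathrm iz\in\Pi^3$. Hence $h(z)\ne0$, and $R(z)=-\mathrm iR(-\mathrm iz)$ has negative semidefinite imaginary part. For real $\xi$, the real rational function $s\mapsto\xi^TR(s,y)\xi$ therefore has only real simple poles, with positive residues. It also vanishes at infinity. By polarization, \eqref{eq:poles} holds.

Proposition \ref{prop:resolvent} gives $R=C^TA^{-1}C$ with $A(e)=H\succ0$. Since $\det A$ has no zero in the connected set $(0,\infty)^3$, we have $A(z)\succ0$ there. By continuity $A$ is a positive pencil. The matrix $C$ has rank $k_0$ because $R(e)$ is invertible. By Lemma \ref{lem:schur}(iii), $F_0$ has a PBR of size $r\delta$ over $\FF$. Multiplying its pencil by $\operatorname{diag}(U,I)^T$ on the left and by $\operatorname{diag}(U,I)$ on the right gives a PBR of $F$ of size $r\delta+k-k_0$.

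Finally, let $\FF=\QQ$ and suppose $F$ has a real PBR of size $m$. Deleting $k-k_0$ rows and columns gives one of $F_0$ of size $m_0=m-k+k_0$. By Lemma \ref{lem:schur}(ii) and \eqref{eq:moments}, the matrix $[M_{a+b}]$ is a Gram matrix of vectors with $m_0$ coordinates. Thus $\delta\le m_0$, and $4\delta+k-k_0\le4m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Every factor of $h$ is hyperbolic with respect to $\omega$. By taking direct sums and the least common multiple of the exponents, we may assume that $h$ is irreducible over $\FF$, of degree $d$. Choose coordinates $(s,y)$ over $\FF$ with $\omega=(1,0,0)$, and normalize $h(\omega)=1$.

The function $R=(\partial h/\partial s)/h$ satisfies \eqref{eq:poles}, and $M_j(y)$ is the $j$th power sum of the roots of $h(\cdot,y)$. These roots are distinct for generic $y$, so $\delta=d$. Let $A$ be the pencil from Proposition \ref{prop:resolvent}. By the Nullstellensatz, $\det A$ divides a power of $h$. As $h$ is irreducible and $\det A$ has degree $rd$, we get $\det A=c\,h^r$.
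\end{proof}

\section{Proof of Theorem \ref{thm:descent}(b)}\label{sec:four}
Let $y=(y_1,y_2,y_3)$. Scheiderer \cite[Theorem 2.1]{Sch16} constructed a quartic form $f\in\QQ[y]$ which is not a sum of squares in $\QQ[y]$, although $f=p_1^2+p_2^2$ for two real quadratic forms $p_1,p_2$. We will place $f$ among the coefficients \eqref{eq:moments} of a realizable function. The use of such coefficients as sums of squares follows \cite{NPT13}. Similar quartics appear, over $\RR$, in \cite[Theorem 2.12]{Net26}.

Put $g=\beta(y_1^2+y_2^2+y_3^2)$, where $\beta$ is a positive integer, and
\[
N(y)=\begin{bmatrix}g&p_1&p_2\\p_1&g&0\\p_2&0&g\end{bmatrix}.
\]
For $x\in\RR^3$ we have $x^TN(y)x=(x\otimes y)^T(\beta I+G)(x\otimes y)$, where $G$ is a real symmetric matrix independent of $\beta$. Fix $\beta$ with $\beta I+G\succ0$. Then $N=L^TL$ for the $9\times3$ matrix of linear forms defined by $L(y)x=(\beta I+G)^{1/2}(x\otimes y)$.

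Let $n=4$. For a rational number $\eta>0$, introduce the coordinates
\[
s=z_1+z_2+z_3+z_4,\qquad y_j=\eta(z_j-z_4),\quad j=1,2,3,
\]
and the pencil
\[
A(z)=\begin{bmatrix}sI_3&-L(y)^T\\-L(y)&sI_9\end{bmatrix}.
\]
Each coefficient $A_i$ tends to $I$ as $\eta\to0$. Fix $\eta$ so that all four are positive definite. The upper left $3\times3$ block of $A^{-1}$ is $s(s^2I-N)^{-1}$. The reciprocal of its $(1,1)$ entry is
\begin{equation}\label{eq:example}
F(z)=\frac{(s^2-g)^2-f}{s(s^2-g)}\in\QQ(z).
\end{equation}
Thus $F$ is the Schur complement of the lower right $11\times11$ block of $A$, and it has a PBR over $\RR$.

Suppose $F$ had a PBR over $\QQ$, with pencil $sH-B(y)$. The point $e$ has coordinates $s=4$, $y=0$, and $F(e)=4$. By Lemma \ref{lem:schur}(ii), $H\succ0$, and \eqref{eq:moments} applies to $1/F$ with $T$ and the column $c=C_0$ defined over $\QQ$. From \eqref{eq:example},
\[
\frac1F=\frac1s+\frac{g}{s^3}+\frac{g^2+f}{s^5}+\cdots .
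\]
Consequently the vector $p=T(y)^2c-g(y)c$, whose entries lie in $\QQ[y]$, satisfies
\[
p^THp=M_4-2gM_2+g^2M_0=f .
\]
A positive definite rational quadratic form is a sum of squares of rational linear forms, by diagonalization and the four-square theorem. So $f$ is a sum of squares in $\QQ[y]$, which is a contradiction.

For $n>4$, use the same $F$ and put $A_i=0$ for $i>4$. A PBR over $\QQ$ in $n$ variables would give one in four variables on setting $z_i=z_4$ for $i>4$. \qed

\section{Box Splines}\label{sec:box}
The equilibrium equation of a general realization is a linear relation $\sum_jI_ja_j=0$ among currents $I_j$, with arbitrary coefficient vectors $a_j$. This is the constraint that transformers impose. When the $a_j$ are integer vectors, the next lemma converts it into Kirchhoff's current law on a finite graph. The proof uses the classical differentiation formula for box splines \cite[Chap.~I]{BHR93}, which we rederive in a smoothed form.

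\begin{lemma}\label{lem:box}
Let $a_1,\ldots,a_N\in\ZZ^\ell$. There are finitely supported functions $\mu_j:\ZZ^\ell\to\QQ_{\ge0}$ with $\sum_p\mu_j(p)=1$ such that, for all $I_1,\ldots,I_N\in\CC$,
\begin{equation}\label{eq:kirchhoff}
\sum_jI_ja_j=0\quad\Longrightarrow\quad\sum_jI_j\bigl(\mu_j(p)-\mu_j(p-a_j)\bigr)=0\ \text{ for all }p\in\ZZ^\ell .
\end{equation}
\end{lemma}
\begin{proof}
The case $\ell=0$ is trivial. Otherwise, let $\rho$ be the convolution of a smooth, compactly supported probability density on $\RR^\ell$ with the indicator function of the unit cube. Then $\sum_{p\in\ZZ^\ell}\rho(x+p)=1$ for all $x$. Define
\[
\Phi(x)=\int_{[0,1]^N}\rho\Bigl(x-\sum_l\theta_la_l\Bigr)d\theta,\qquad
\Phi_j(x)=\int_{[0,1]^N}\rho\Bigl(x-\sum_{l\ne j}\theta_la_l\Bigr)d\theta .
\]
Integration in $\theta_j$ gives
\[
a_j\cdot\nabla\Phi(x)=\Phi_j(x)-\Phi_j(x-a_j).
\]
The restrictions $\mu_j=\Phi_j|_{\ZZ^\ell}$ are therefore finitely supported probability distributions satisfying \eqref{eq:kirchhoff}.

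It remains to make them rational. The relations among the $a_j$ have a rational basis. With the supports fixed, \eqref{eq:kirchhoff} and the normalizations thus form a finite linear system over $\QQ$ in the nonzero values $\mu_j(p)$. It has a positive real solution, and rational solutions are dense among the real ones. So it has a positive rational solution.
\end{proof}

\begin{example}
Let $\ell=1$, $a_1=1$, and $a_2=2$. One may take $\mu_1(0)=\mu_1(1)=1/2$ and $\mu_2(0)=1$. The construction below then replaces a transformer of ratio $1:2$ by a triangle on the vertices $0,1,2$.
\end{example}

\section{Proofs of Theorem \ref{thm:network} and the Corollaries}\label{sec:networks}
We first decompose the coefficients of a pencil into integer matrices of rank one.

\begin{lemma}\label{lem:rankone}
Let $M\succeq0$ be a symmetric matrix over $\FF$ whose kernel is spanned by rational vectors. Then $M=\sum_jw_jv_jv_j^T$, a finite sum with integer vectors $v_j$ and $0<w_j\in\FF$.
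\end{lemma}
\begin{proof}
Assume $M\ne0$, and choose a rational matrix $U$ of full row rank with $\ker U=\ker M$. Then $M=U^TGU$ with $G\succ0$ over $\FF$. For a rational matrix $S$ close to $G^{-1/2}$, the matrix $S^TGS$ is diagonally dominant with positive diagonal. It is therefore a combination, with nonnegative coefficients in $\FF$, of matrices $vv^T$ in which $v$ has one or two nonzero entries, each $\pm1$. Transform back and clear denominators in the vectors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:network}]
We begin with (b), from which (a) will follow.

(b): Given a network with weights in $\FF$, fix $u=0$ at one vertex of each connected component of $\Gamma$. This does not change the minimum in \eqref{eq:energy}. The sum in \eqref{eq:energy} is then the quadratic form of a positive pencil $A(z)$ over $\FF$ in the variables $(\xi,u)$, and $A_{22}(e)\succ0$. The kernel of $A_i$ is defined by the integer equations $u(\epsilon^+)-u(\epsilon^-)+\tau_\epsilon\cdot\xi=0$, where $i(\epsilon)=i$. By Lemma \ref{lem:schur}(i), $F=A/A_{22}$.

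Conversely, let $F=A/A_{22}$ be a PBR over $\FF$ with rational kernels, and let $\ell$ be the size of $A_{22}$. By Lemmas \ref{lem:schur}(i) and \ref{lem:rankone},
\begin{equation}\label{eq:abstract}
\xi^TF(z)\xi=\min_{x\in\RR^\ell}\sum_{j=1}^Nw_jz_{i(j)}(a_j\cdot x+b_j\cdot\xi)^2,
\end{equation}
with $a_j\in\ZZ^\ell$, $b_j\in\ZZ^k$, and $0<w_j\in\FF$. Take the $\mu_j$ from Lemma \ref{lem:box}. For each $j$ and each $p$ with $\mu_j(p)>0$, draw an edge
\begin{equation}\label{eq:edges}
\text{from $p$ to $p+a_j$, of phase $i(j)$, weight $w_j\mu_j(p)$, and period $b_j$.}
\end{equation}
These edges form a $k$-periodic network, which does not depend on $z$ or $\xi$.

Fix $z\in(0,\infty)^n$ and $\xi\in\RR^k$. Let $x$ attain the minimum in \eqref{eq:abstract}, and put $I_j=w_jz_{i(j)}(a_j\cdot x+b_j\cdot\xi)$. Stationarity says that $\sum_jI_ja_j=0$. Consider the potential $u(p)=p\cdot x$. At this potential, the derivative of the sum in \eqref{eq:energy} with respect to $u(p)$ is
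\[
-2\sum_jI_j\bigl(\mu_j(p)-\mu_j(p-a_j)\bigr),
\]
which vanishes by \eqref{eq:kirchhoff}. By convexity $u$ is a minimizer. Its energy is
\[
\sum_jw_jz_{i(j)}(a_j\cdot x+b_j\cdot\xi)^2\sum_p\mu_j(p)=\xi^TF(z)\xi .
\]
So the network has effective tensor $F$.

(a): Over $\QQ$ the condition on the kernels is automatic. An edge of rational weight $a/b$ can be replaced by $a$ parallel paths, each made of $b$ edges of weight $1$ and the same phase. We give the original period to the first edge of each path and period $0$ to the others. This leaves \eqref{eq:energy} unchanged, so (a) follows from (b).

(c): First check that $F$ is symmetric and homogeneous of degree one. By Proposition \ref{prop:gram} in the appendix, $F$ then has a PBR over $\QQ$ if and only if an explicit convex semialgebraic set, defined over $\QQ$, contains a rational point. The algorithm of Safey El Din and Zhi \cite{SZ10} decides this for every such set.
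\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:three}]
For $n\le3$, combine Lemma \ref{lem:schur}(i) with Theorems \ref{thm:descent}(a) and \ref{thm:network}(a). For $n\ge4$, take the function \eqref{eq:example}. Each coefficient of its real pencil is positive definite or zero. So Theorem \ref{thm:network}(b) provides a network with real weights. A network with rational weights would give a PBR over $\QQ$, and there is none.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:trees}]
By the matrix-tree theorem, the spanning tree polynomial is the determinant of the reduced Laplacian. This matrix has positive definite real part on $\Pi^3$, which proves necessity.

Conversely, let $h$ be nonconstant and without zeros in $\Pi^3$. As in Sec.~\ref{sec:three}, $h$ is hyperbolic with respect to $e$, and Theorem \ref{thm:det} gives a positive pencil over $\QQ$ with $A(e)\succ0$ and $\det A=c\,h^4$. Write $A(z)=\sum_jw_jz_{i(j)}a_ja_j^T$ by Lemma \ref{lem:rankone}. Form the graph \eqref{eq:edges} without periods. Choose one vertex in each component and identify them to a single root. Scale all weights by a common factor to make them integers, and replace them by parallel edges. Call the resulting connected multigraph $\Gamma$.

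Suppose $z\in\CC^3$ and $h(z)=0$. Choose $x\ne0$ with $A(z)x=0$. Apply \eqref{eq:kirchhoff} to $I_j=w_jz_{i(j)}a_j\cdot x$. It shows that $u(p)=p\cdot x$ is annihilated by the Laplacian of each original component. Subtract a constant on each component so that $u$ vanishes at the root. The result is not zero, because the $a_j$ span the space and so some $a_j\cdot x\ne0$. Hence the reduced Laplacian of $\Gamma$ is singular at $z$.

By the Nullstellensatz, $h$ divides a power of the spanning tree polynomial of $\Gamma$. That power is the spanning tree polynomial of several copies of $\Gamma$ joined at their roots.
\end{proof}

\section*{Appendix: A Finite Criterion and Two Remarks}
Let $F\in\FF(z)^{k\times k}$ be symmetric and homogeneous of degree one. Let $q$ be its least common denominator, a form of degree $d$, and put $P=qF$. Let $Z(z)=\mathbf m(z)\otimes I_k$, where $\mathbf m(z)$ is the column of all monomials of degree $d$.

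Over $\RR$, criteria of the following kind are known; see \cite[Secs.~2--4]{BK14}. We give a proof that respects the field. It uses the identity $\partial F/\partial z_i=X^TA_iX$, which is also the basis of the characteristic $2$ argument in \cite{SW26}.

\begin{proposition}\label{prop:gram}
The function $F$ has a PBR over $\FF$ if and only if there are symmetric matrices $G_1,\ldots,G_n\succeq0$ over $\FF$ such that, identically in $z$ and $\zeta$,
\begin{equation}\label{eq:gram}
q(\zeta)P(z)=\sum_{i=1}^nz_i\,Z(\zeta)^TG_iZ(z).
\end{equation}
\end{proposition}
\begin{proof}
Let $F=A/A_{22}$ be a PBR over $\FF$, with $X$ as in \eqref{eq:X}. Since the upper block of $X$ is $I$,
\[
F(z)=X(\zeta)^TA(z)X(z),\qquad\sum_i\frac{\partial F}{\partial z_i}=X^TA(e)X .
\]
Hence $(qX)^TA(e)(qX)$ is a polynomial matrix. The upper block of $qX$ is $qI$, and $A_{22}(e)\succ0$. It follows that $qX$ is bounded on each bounded subset of $\RR^n\setminus\{\det A_{22}=0\}$.

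We claim that $qX$ is polynomial. Let $\varphi/\psi$ be a nonzero entry in lowest terms, and suppose $\psi$ is not constant. Write $z=se+y$ with $y_n=0$. Since $\psi$ divides $\det A_{22}$, the polynomial $s\mapsto\psi(se+y)$ has degree $\deg\psi$ and only real roots for every real $y$. By Gauss's lemma, the resultant of $\varphi$ and $\psi$ with respect to $s$ is a nonzero polynomial in $y$. For real $y$ outside its zero set, $\varphi/\psi$ has a real pole on the line $se+y$. This line meets $\{\det A_{22}=0\}$ in finitely many points, so the pole contradicts boundedness.

Thus the entries of $qX$ are forms of degree $d$ over $\FF$, and $qX=YZ$ for a constant matrix $Y$ over $\FF$. The matrices $G_i=Y^TA_iY$ satisfy \eqref{eq:gram}.

Conversely, assume \eqref{eq:gram} and put $G(z)=\sum_iz_iG_i$. Let $E$ be the constant matrix with $EZ=qI_k$; it has rank $k$. Comparing coefficients in $\zeta$ gives $GZ=E^TP$. Choose an invertible $S$ over $\FF$ with $ES=[I\ 0]$, and put $A=S^TGS$ and $X=S^{-1}Z/q$. Then the upper block of $X$ is $I$, and $AX=\left[\begin{smallmatrix}F\\0\end{smallmatrix}\right]$.

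If $A_{22}(e)x=0$, then $(0,x)$ lies in the kernel of every $A_i$. After a change of basis in the second block, we may therefore delete zero rows and columns until $A_{22}(e)\succ0$. Eliminating the lower block of $X$ now gives $F=A/A_{22}$.
\end{proof}

Next we explain why the infinite network in Theorem \ref{thm:network} can be chosen connected when $\det F\not\equiv0$. Identifying one vertex from each component of $\Gamma$ does not change \eqref{eq:energy}, so assume that $\Gamma$ is connected. The total periods of its closed walks form a subgroup $\Lambda\subseteq\ZZ^k$. If $\xi\perp\Lambda$, the minimum in \eqref{eq:energy} is zero. Hence $\Lambda$ has finite index.

A connected component of the infinite network is invariant under $\Lambda$, with quotient $\Gamma$. Choose $N\ge1$ with $N\ZZ^k\subseteq\Lambda$, and let $\gamma\in\ZZ^k$ act on this component as $N\gamma$. We obtain a connected periodic network with effective tensor $[\Lambda:N\ZZ^k]N^{-2}F$. Multiplying the weights by a rational constant restores $F$, and rational weights can be removed as before.

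Lastly, some exponent $r>1$ is needed in Theorem \ref{thm:det}. The form $h=z_1^2-3z_2^2-3z_3^2$ is hyperbolic, and descent modulo $3$ shows that it has no nontrivial rational zero. Suppose $\det A=c\,h$ for a symmetric $2\times2$ pencil over $\QQ$. Since $h$ is nondegenerate, $z\mapsto A(z)$ is a bijection from $\QQ^3$ onto the symmetric rational $2\times2$ matrices. A matrix of rank one would then give a rational zero of $h$. We do not know whether the exponent $4$ can be lowered.

\end{document}
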